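# EXACT MINIMAXITY AND UNIFORM OPTIMALITY IN EMPIRICAL BAYES AND COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (1997) asked whether estimators of normal means can be both exactly minimax and asymptotically optimal in the sense of Robbins. We treat this question, with a uniform form of asymptotic optimality, for an arbitrary dominated family with a real parameter under squared-error loss. We assume that the one-observation problem has positive minimax risk and a minimax estimator whose error has a bounded moment of some order above two. If uniformly optimal estimators exist at all, they can be made exactly minimax if and only if the gap between the minimax risk and the Bayes risk of every prior is at least a fixed multiple of a fixed power of the concentration of the prior. The same inequality characterizes a Stein effect that is uniform in location. The answer is affirmative for every location family with a moment of order above two and a nonvanishing characteristic function, the normal family included. When the answer is affirmative and all moments of the error are bounded, exact minimaxity adds only $O(n^{-2})$ to the empirical Bayes regret on any given tight class of priors.

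*Key words and phrases:* Asymptotic optimality, concentration function, empirical Bayes, minimaxity, Nash inequality, Stein effect.

## 1. Introduction

Let $f(x|\theta)$, $\theta\in\Theta$, be a known, jointly measurable family of densities with respect to a $\sigma$-finite measure on an arbitrary sample space, where $\Theta$ is a Borel subset of the line. We observe independent $X_j\sim f(\cdot|\theta_j)$, $1\le j\le n$, and estimate $\boldsymbol\theta=(\theta_1,\ldots,\theta_n)$ with the risk

$$R_n(\boldsymbol\theta,\widehat\theta)=\frac1n\sum_{j=1}^nE(\widehat\theta_j-\theta_j)^2. \tag{1}$$

For one observation $X$ and a prior $G$, write

$$R(\theta,t)=E_\theta(t(X)-\theta)^2,\qquad r(G,t)=\int R(\theta,t)\,dG(\theta),\qquad r(G)=\inf_t r(G,t),$$

and let $t_G$ be the Bayes rule. The estimator $\widehat\theta_j=t(X_j)$ has risk $r(G_n,t)$, where $G_n$ is the empirical distribution of the $\theta_j$. Robbins (1951, 1956) proposed to learn the best $t$ from the data. Such estimators are asymptotically optimal if

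$$R_n(\boldsymbol\theta,\widehat\theta)\le r(G_n)+o(1) \tag{2}$$

whenever $G_n$ converges weakly.

This promises nothing at a given $n$ and $\boldsymbol\theta$. The estimators of normal means due to Stein (1956) and James and Stein (1961) do make such a promise, since they are minimax, but they fail (2). Zhang (1997) constructed estimators of normal means that satisfy a uniform version of (2) and are minimax up to $o(1)$. He asked whether an asymptotically optimal sequence can be exactly minimax. The question makes sense for every family $f(x|\theta)$, and its answer depends on the family.

The speed of convergence in (2) for normal means has since been studied by Zhang (2005), Brown and Greenshtein (2009), Jiang and Zhang (2009), Saha and Guntuboyina (2020), Polyanskiy and Wu (2021) and Chen and Wu (2026). Ignatiadis and Kankanala (2026) obtained nearly optimal rates with admissible estimators. These results do not give exact minimaxity. The multiple shrinkage estimators of George (1986) and Bhagwat, Strawderman and George (2026) are exactly minimax and shrink toward prescribed targets.

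Outside the normal family, the Stein effect was established for location models by Brown (1966) and Shinozaki (1984), and studied through Stein kernels by Fathi, Goldstein, Reinert and Saumard (2022). Gutmann (1982) showed that it is absent for finite sample spaces. Brown (1971), Johnstone and Lalley (1984) and Eaton (1992) related admissibility to the recurrence of an associated Markov process. We know of no earlier criterion for exact minimaxity to be compatible with asymptotic optimality.

In this paper we give such a criterion, and it involves only one observation. Let $V>0$ be the one-observation minimax risk and let $Q(G)=\sup_aG([a,a+1])$ be the concentration of $G$. Suppose that some minimax rule has a bounded error moment of order above two, and that uniformly optimal estimators, in the sense of Section 2, exist. We prove that they can be chosen exactly minimax if and only if, for some $c>0$ and $p<\infty$,

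$$V-r(G)\ge c\,Q(G)^p\qquad\text{for all }G. \tag{3}$$

In the normal case the left side of (3) is the Fisher information of the mixture density, and (3) is an inequality of the type of Nash (1958). For symmetric Markov processes, such inequalities give polynomial decay of the transition density (Varopoulos (1985)), and hence transience of a product of sufficiently many copies. A general estimation problem need not have an associated process of this kind, or a Stein identity, and our proof uses neither. The results are existence theorems, and we make no claim about the practical performance of the estimators constructed.

## 2. Safe and Uniformly Optimal Estimators

Fix a one-observation estimator $\delta$ and a Borel function $b$ on $\Theta$. Put $Z=\delta(X)-\theta$ and $Z_j=\delta(X_j)-\theta_j$. We assume throughout that, for some $0<\beta\le2$,

$$M=\sup_\theta E_\theta|Z|^{2+\beta}<\infty,\qquad R(\theta,\delta)\le b(\theta),\qquad 0<b_0\le b(\theta)\le V<\infty. \tag{4}$$

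Call an estimator *safe* if

$$R_n(\boldsymbol\theta,\widehat\theta)\le\frac1n\sum_{j=1}^nb(\theta_j)\qquad\text{for all }\boldsymbol\theta\in\Theta^n. \tag{5}$$

There are two main cases.

- If $\delta$ is minimax and $b\equiv V$ is the minimax risk, then safe means minimax. Indeed $\sup_Gr(G)=V$ by the minimax theorem, so $V$ is also the minimax value of (1).
- If $b=R(\cdot,\delta)$, then safe means nowhere worse than $\delta$ applied to each coordinate.

Even for normal means, (2) cannot hold uniformly in $\boldsymbol\theta$, because nothing can be learned near an isolated observation. Zhang (1997) therefore compared his estimator with a Bayes rule that reverts to $X_j$ where the mixture density is small. We use the following version of his benchmark for a general family.

A *cell* is an interval $[a,a+1)$ with $a$ an integer. Let $r_\ell(G)$ be the infimum of $r(G,t)$ over all unions $U$ of at most $\ell$ cells and all rules $t$ such that $t(x)=\delta(x)$ whenever $\delta(x)\notin U$. Given positive integers $\ell_n$, a sequence of estimators is *uniformly optimal* if

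$$\limsup_{n\to\infty}\ \sup_{\boldsymbol\theta\in\Theta^n}\big\{R_n(\boldsymbol\theta,\widehat\theta)-r_{\ell_n}(G_n)\big\}\le0. \tag{6}$$

Since $r_\ell$ is an infimum of linear functions, (6) persists when the $\theta_j$ are random and arbitrarily dependent, with $G_n$ the average of their marginal distributions.

Let $N(\boldsymbol\theta)$ be the number of cells occupied by $\theta_1,\ldots,\theta_n$. Our first condition says only that the Bayes risk can be approached when few cells are occupied:

$$\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{N(\boldsymbol\theta)\le\kappa n}\big\{R_n(\boldsymbol\theta,\widehat\theta)-r(G_n)\big\}\le0. \tag{7}$$

The second is that, for some $c>0$ and $1\le p<\infty$,

$$D(G)\stackrel{\rm def}{=}\int b\,dG-r(G)\ge c\,Q(G)^p\qquad\text{for all priors }G. \tag{8}$$

**Theorem 1.** *Suppose* (4) *holds.*

(i) *Uniformly optimal estimators exist for every sequence $\ell_n=o(n)$ if and only if* (7) *holds.*

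(ii) *Uniformly optimal estimators that are safe at every $n$ exist for every sequence $\ell_n=o(n)$ if and only if* (7) *and* (8) *hold.*

Under a stronger moment condition, the estimators in (ii) can also be given the speed of convergence of any competitor.

**Theorem 2.** *Suppose* (4), (7) *and* (8) *hold, and $\sup_\theta E_\theta|Z|^s<\infty$ for all $s>0$. Let $\ell_n=o(n)$, let $\mathcal G$ be a tight class of priors, and let $t_n$ be any sequence of estimators of $\boldsymbol\theta$. Then there are safe, uniformly optimal estimators $\widehat\theta^*$ and a constant $C$ such that*

$$\int R_n(\boldsymbol\theta,\widehat\theta^*)\,dG^n(\boldsymbol\theta)\le\int R_n(\boldsymbol\theta,t_n)\,dG^n(\boldsymbol\theta)+Cn^{-2}\qquad\text{for all }G\in\mathcal G,\ n\ge1.$$

Both theorems are proved in Sections 4 and 5, with the help of the result in Section 3.

We write $[y]_K=\max(-K,\min(y,K))$ and $\tau(K)=\sup_\theta E_\theta Z^2I\{|Z|>K\}\le MK^{-\beta}$. For every real $g$,

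$$(Z+[g]_K)^2\le(Z+g)^2+Z^2I\{|Z|>K\}. \tag{9}$$

For $|Z|\le K$ this is because truncation moves $g$ toward $-Z$. For $|Z|>K$ it is because $[g]_K$ lies between $0$ and $g$. Thus truncating a correction to $\delta$ at $K$ adds at most $\tau(K)$ to the risk.

**Proposition 1.** *Suppose $N$ cells carry $G$-mass at least $1-\alpha$, $T$ is a positive integer, and $\ell\ge(2T+1)N$. Then*

$$r_\ell(G)\le r(G)+\tau(T)+V\alpha. \tag{10}$$

To see this, enlarge the $N$ cells by $T$ on each side to form $U$. Use $t_G$ when $\delta\in U$ and $\delta$ otherwise. The Bayes risk of this rule is at most $r(G)+EZ^2I\{\delta\notin U\}$, which gives (10).

It follows that (6) with $\ell_n\to\infty$ implies (2). It also implies (2) uniformly over all $G_n$ with at most $m_n=o(\ell_n)$ atoms.

**Proposition 2.** *Suppose* (4) *holds, $\delta$ is unbiased, and $\inf_\theta R(\theta,\delta)>0$. Then* (8) *holds with $p=2$.*

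**Proof.** Let $h(y)=[y-a]_2$. Since $h$ is nondecreasing,

$$E_\theta Zh(\delta)=E_\theta Z\{h(\theta+Z)-h(\theta)\}\ge0$$

for all $\theta$. For $\theta\in[a,a+1]$ this expectation is at least

$$E_\theta|Z|\min(|Z|,1)\ge\{R(\theta,\delta)-\tau(T)\}/T\ge c_1>0,$$

where $T\ge1$ is a large constant. The rule $\delta-sh(\delta)$, $s\ge0$, therefore shows that $D(G)\ge2sc_1G([a,a+1])-4s^2$. Maximizing over $s$ and $a$ gives $D(G)\ge c_1^2Q(G)^2/4$.

**Proposition 3.** *Let $f(x|\theta)=f(x-\theta)$, where the Lebesgue density $f$ has mean zero, finite variance and a characteristic function without real zeros. Then* (7) *holds.*

**Proof.** Condition (7) does not involve $\delta$, so we may take $\delta(x)=x$, for which $\tau(K)\to0$. Put $G=G_n$, $q(z)=zf(z)$, $f_G=f*G$ and $q_G=q*G$. Then $t_G(x)=x-q_G(x)/f_G(x)$. By (9), the rule $x+g(x)$ with $g=-[q_G/f_G]_K$ has Bayes risk at most $r(G)+\tau(K)$.

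By the theorem of Wiener (1932), $f*L^1$ is dense in $L^1$. Given $\zeta>0$, choose continuous, compactly supported $h_0,h_1$ with $\|h_0*f-f\|_1\le\zeta$ and $\|h_1*f-q\|_1\le\zeta$. Define

$$\widehat f_j(x)=\frac1n\sum_{l\ne j}h_0(x-X_l),\qquad \widehat q_j(x)=\frac1n\sum_{l\ne j}h_1(x-X_l).$$

The standard deviation of $\widehat f_j(x)$ and the absolute mean of the omitted term are both at most $\{h_0^2*f_G(x)/n\}^{1/2}$. Hence, for all $j$,

$$E|\widehat f_j-f_G|\le e_0\stackrel{\rm def}{=}|(h_0*f-f)*G|+2\{h_0^2*f_G/n\}^{1/2}.$$

In the same way $E|\widehat q_j-q_G|\le e_1$, with $e_1$ defined from $h_1$ and $q$.

If a prior $H$ is carried by $[a,a+1)$, the Schwarz inequality with weight $1+(x-a)^2$ bounds $\int(h_i^2*f_H)^{1/2}dx$ by a constant depending only on $f$ and $h_i$. Decomposing $G$ over its cells, and using $\sum_a G([a,a+1))^{1/2}\le N(\boldsymbol\theta)^{1/2}$, we obtain

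$$\int e_i\,dx\le\zeta+C_\zeta\{N(\boldsymbol\theta)/n\}^{1/2}.$$

Let $\widehat g_j=-[\widehat q_j/\widehat f_j]_K$ where $\widehat f_j>0$, and $\widehat g_j=0$ elsewhere. We have $y[x/y]_K=[x]_{Ky}$ for $y>0$, and $[x]_K$ is 1-Lipschitz in each of $x$ and $K$. Thus

$$f_G|\widehat g_j-g|\le|\widehat q_j-q_G|+2K|\widehat f_j-f_G|.$$

As the function $\widehat g_j$ is independent of $X_j$,

$$\frac1n\sum_{j=1}^nE\{\widehat g_j(X_j)-g(X_j)\}^2\le2K\int(e_1+2Ke_0)\,dx.$$

Now (7) follows with $\widehat\theta_j=X_j+\widehat g_j(X_j)$, by taking first $K$ large, then $\zeta$ small, then $\kappa$ small.

**Corollary 1.** *Let $\Theta=\mathbb R$ and let $f$ be as in Proposition* 3, *with a finite moment of some order above two. For every $\ell_n=o(n)$ there are estimators that are minimax at every $n$ and satisfy* (6) *with $\delta(x)=x$. If $\ell_n\to\infty$, they are asymptotically optimal at every $G$.*

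Corollary 1 follows from Theorem 1 and Propositions 1–3, since $X$ is unbiased and minimax. It covers normal, logistic, double exponential and centered log-gamma errors, and Student errors with more than two degrees of freedom. In particular it answers Zhang's question affirmatively.

In the normal case (6) also implies Zhang's uniform criterion, whose benchmark is the rule $x+f_G'/\max(f_G,\rho)$. Indeed, let $0<\epsilon<1$ and let $U$ be the union of the cells that meet $\{f_G>\epsilon\rho\}$. Since $\int_{x-1}^{x+1}f_G\ge f_G(x)$, there are at most $3/(\epsilon\rho)$ such cells. Replacing the benchmark rule by $x$ outside $U$ increases its Bayes risk by

$$\int_{U^c}(f_G'/f_G)^2\{1-(1-f_G/\rho)^2\}f_G\,dx\le2\epsilon.$$

Thus his criterion is met by exactly minimax estimators for any given $\rho_n$ with $n\rho_n\to\infty$. By Theorem 2, these estimators can also attain the optimal regret $n^{-1}(\log n/\log\log n)^2$ for priors on a given compact interval (Polyanskiy and Wu (2021), Chen and Wu (2026)).

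**Example 1.** Let $X\sim N(\theta,1)$ and let $b\equiv V$ be the minimax risk. If $\Theta$ is the set of integers, the Pitman estimator is minimax and unbiased, and it differs from $X$ by a bounded amount. Hence minimax, uniformly optimal estimators exist. If $\Theta=[-1,1]$, then (7) still holds, but $D$ vanishes at the least favorable prior, so they do not exist.

**Example 2.** Positivity of $D$ does not suffice. Let $X\sim N(\theta,1)$ and $\Theta=\mathbb R$. Let $\delta$ be the generalized Bayes rule for $\pi(\theta)=(1+\theta^2)^{-\alpha/2}$, $0\le\alpha\le1$, and let $b=R(\cdot,\delta)$. Conditions (4) and (7) hold. The marginal $f_\pi$ is within constant factors of $\pi$. With $v=(f_G/f_\pi)^{1/2}$,

$$D(G)=\int(t_G-\delta)^2f_G\,dx=4\int(v')^2f_\pi\,dx.$$

This is positive for every $G$, because $f_\pi$ is not integrable.

Suppose $\alpha<1$, and choose $a$ with $f_G(a)\ge cQ(G)$. For $L\ge1$ we have $f_\pi\ge cL^{-\alpha}f_\pi(a)$ on $[a,a+L]$. Since $\int v^2f_\pi=1$, the function $v$ falls to $v(a)/2$ within this interval when $L=CQ(G)^{-1/(1-\alpha)}$ with $C$ large. The Schwarz inequality gives

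$$D(G)\ge cQ(G)L^{-1-\alpha}=c'Q(G)^{2/(1-\alpha)},$$

so (8) holds.

Suppose $\alpha=1$, and let $G_s$ have density proportional to $\pi(\theta)e^{-s|\theta|}$. The derivative of $t_{G_s}(x)$ in $s$ is minus the posterior covariance of $\theta$ and $|\theta|$. This is bounded uniformly in $x$ and $0\le s\le1$, since the log prior densities are uniformly Lipschitz. Hence $D(G_s)\le Cs^2$, while $Q(G_s)\ge c/\log(1/s)$ as $s\downarrow0$, and (8) fails. Thus $\delta$ can be dominated by estimators satisfying (6), for every $\ell_n=o(n)$, exactly when $\alpha<1$.

## 3. The Stein Effect in a General Family

Condition (7) is not used in this section.

**Theorem 3.** *Under* (4), *condition* (8) *holds if and only if there are an integer $k$, a constant $c'>0$ and an estimator $\widehat\theta$ based on $X_1,\ldots,X_k$ such that, for all $\boldsymbol\theta\in\Theta^k$,*

$$\sum_{j=1}^k\big\{b(\theta_j)-E(\widehat\theta_j-\theta_j)^2\big\}\ge c'\big(1+\max_j\theta_j-\min_j\theta_j\big)^{-2k}. \tag{11}$$

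*If* (4) *and* (8) *hold with $\beta=p=2$, one may take $k=4$.*

Four is also the first dimension in which the centered James–Stein estimator improves on $X$.

The proof constructs one-observation rules that gain near a given point and lose slightly over a much wider region. When such rules are used at a sequence of scales, with weights computed from the other coordinates, each loss is cancelled by a gain at the next step. This resembles the flow criterion for transience of Lyons (1983). Lemma 1 is modeled on the localization formula for Schrödinger operators (Simon (1983)), and Lemma 2 uses restricted Bayes rules in the spirit of Hodges and Lehmann (1952).

For a function $g$ of one observation, define the gain

$$\gamma(\theta,g)=b(\theta)-E_\theta(Z+g(X))^2.$$

It is concave in $g$, and $\gamma(\theta,0)\ge0$. For $L\ge1$ let

$$u_L(y)=(1+|y|/L)^{-\beta},\qquad \bar u_{L,a}(\theta)=E_\theta u_L(\delta-a).$$

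The ratio $u_L(y+z)/u_L(y)$ lies between $(1+|z|/L)^{-\beta}$ and $(1+|z|/L)^\beta$. Therefore, with $C_0=\sup_\theta E_\theta(1+|Z|)^\beta$,

$$C_0^{-1}u_L(\theta-a)\le\bar u_{L,a}(\theta)\le C_0u_L(\theta-a). \tag{12}$$

**Lemma 1.** *Let $S\ge1$, $|g|\le S$ and $\tilde g=u_S(\delta-a)g/8$. Then*

$$\gamma(\theta,\tilde g)\ge\tfrac18u_S(\theta-a)\{\gamma(\theta,g)-18MS^{-\beta}\}.$$

**Proof.** Put $v=u_S(\delta-a)/8$ and $v_0=u_S(\theta-a)/8$. Expanding the squares gives

$$\gamma(\theta,\tilde g)-v_0\gamma(\theta,g)=(1-v_0)\gamma(\theta,0)+E_\theta\{(v_0-v^2)g^2-2(v-v_0)gZ\}.$$

If $|Z|\le S$, then $v\le\min(4v_0,1/8)$, so $v^2\le v_0/2$. Also $|v-v_0|\le3v_0|Z|/S$. The expression in braces is then at least

$$v_0(g^2/2-6|g|Z^2/S)\ge-18v_0Z^4/S^2\ge-18v_0|Z|^{2+\beta}S^{-\beta}.$$

If $|Z|>S$, then $|g|\le|Z|$, and both $v^2$ and $|v-v_0|$ are at most $4v_0(|Z|/S)^\beta$. The expression is then at least $-12v_0|Z|^{2+\beta}S^{-\beta}$. Taking expectations proves the lemma.

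**Lemma 2.** *There are constants $C_1,C_2\ge1$ with the following property. Let $L\ge1$, $0<\epsilon\le1$, $B\ge L^\beta$ and $S=(B/\epsilon)^{1/\beta}$. Suppose that*

$$\int u_L(\theta-a)\,dG(\theta)\le\epsilon+BD(G)\qquad\text{for all }G. \tag{13}$$

*Then there is a bounded function $g$ such that*

$$\bar u_{L,a}(\theta)-C_1\epsilon\,\bar u_{S,a}(\theta)\le C_2B\gamma(\theta,g)\qquad\text{for all }\theta\in\Theta. \tag{14}$$

**Proof.** We have $\tau(S)\le M\epsilon/B$. By (9) and (13), for each finitely supported $G$ the function $g=[t_G-\delta]_S$ satisfies

$$\int\{B\gamma(\theta,g)-u_L(\theta-a)\}\,dG\ge-(1+M)\epsilon.$$

Let $\mu$ be a probability measure dominating the family. The set $\{|g|\le S\}$ is convex and weakly compact in $L^2(\mu)$. On this set $\gamma(\theta,\cdot)$ is concave and norm continuous, hence weakly upper semicontinuous. The integral is affine in $G$. The minimax theorem of Fan (1953) therefore allows us to interchange $\max_g$ and $\inf_G$. It gives one $g_0$ with $|g_0|\le S$ and

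$$B\gamma(\theta,g_0)\ge u_L(\theta-a)-(1+M)\epsilon\qquad\text{for all }\theta.$$

Let $g=\tilde g_0$ be as in Lemma 1. With $u_L$ and $u_S$ evaluated at $y=\theta-a$,

$$8B\gamma(\theta,g)\ge u_Su_L-(1+19M)\epsilon u_S.$$

If $|y|\le S$, then $u_S\ge1/4$. If $|y|>S$, then $u_L\le(L/|y|)^\beta\le4(L/S)^\beta u_S\le4\epsilon u_S$. In both cases

$$u_L\le4u_Su_L+4\epsilon u_S\le32B\gamma(\theta,g)+(8+76M)\epsilon u_S.$$

By (12), this proves (14) with $C_1=(8+76M)C_0^2$ and $C_2=32C_0$.

**Proof of Theorem 3.** If (11) holds, integration with respect to $G^k$ gives $kD(G)\ge c'4^{-k}Q(G)^k$, which is (8).

Conversely, assume (8), with $c\le1$. We shall choose $L_s,\epsilon_s,B_s$, $s\ge0$, that satisfy the assumptions of Lemma 2 for all $a$, together with heights $h_s$, according to

$$L_0=2,\qquad L_{s+1}=(B_s/\epsilon_s)^{1/\beta},\qquad h_0=1,\qquad h_{s+1}=C_1\epsilon_sh_s.$$

These and the integer $k$ are to satisfy

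$$h_s\downarrow0,\qquad(k-1)\beta\ge2,\qquad\sum_{s\ge0}B_sL_{s+1}h_s^k<\infty. \tag{15}$$

Put $H=3L(2/\epsilon)^{1/\beta}$. The set $\{u_L>\epsilon/2\}$ is covered by at most $H$ unit intervals. Hence

$$\int u_L(\theta-a)\,dG\le\epsilon/2+HQ(G)\le\epsilon+c^{-1}H^p(2/\epsilon)^{p-1}D(G).$$

Consequently there is $q\ge2$ such that, for all $L\ge2$, Lemma 2 applies with $\epsilon=1/(C_1L)$ and $B=\epsilon L^{q\beta}$. With this choice $L_{s+1}=L_s^q$ and $B_s\le L_s^{2q}$. Also $h_s\le1/L_{s-1}=L_s^{-1/q}$ for $s\ge1$. So (15) holds for $k>\max(3q^2,1+2/\beta)$.

For the case $\beta=p=2$, and for use below, note that for all real $y$,

$$\sum_{a\in\mathbb Z}(1+|y-a|/L)^{-2}\le2\sum_{i\ge0}(1+i/L)^{-2}\le4L. \tag{16}$$

When $\beta=p=2$, this gives

$$\int u_L(\theta-a)\,dG\le4LQ(G)\le\epsilon+4L^2D(G)/(c\epsilon).$$

We then take $\epsilon_s=\epsilon$ and $B_s=4L_s^2/(c\epsilon)$. The series in (15) is geometric with ratio $8c^{-3/2}C_1^k\epsilon^{k-3}$. So (15) holds with $k=4$ when $\epsilon$ is small.

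For integers $a$ define

$$w_{s,a}(x)=h_su_{L_s}(\delta(x)-a),\qquad \bar w_{s,a}(\theta)=E_\theta w_{s,a}(X).$$

Lemma 2 gives functions $g_{s,a}$ with

$$\bar w_{s,a}(\theta)-\bar w_{s+1,a}(\theta)\le C_2B_sh_s\,\gamma(\theta,g_{s,a}). \tag{17}$$

For $1\le i\le k$ define weights that do not involve $X_i$:

$$\pi_{i,s,a}=c_*C_2B_sh_s\prod_{j<i}w_{s+1,a}(X_j)\prod_{j>i}w_{s,a}(X_j).$$

Each of the $k-1$ factors is at most $h_su_{L_{s+1}}(\delta(X_j)-a)$. By the Hölder inequality and (16),

$$\sum_a\pi_{i,s,a}\le4c_*C_2B_sL_{s+1}h_s^k.$$

By (15) we may fix $c_*>0$ so that $\sum_{s,a}\pi_{i,s,a}\le1$ always. Set

$$\widehat\theta_i=\delta(X_i)+\sum_{s,a}\pi_{i,s,a}\,g_{s,a}(X_i).$$

By (14), $-C_1/C_2\le\gamma(\theta,g_{s,a})\le V$, so the $E_\theta g_{s,a}^2$ are uniformly bounded. The series thus converges almost surely and in $L^2$. The first series below also converges absolutely.

Condition on the $X_j$, $j\ne i$, and use the concavity of $\gamma$ and $\gamma(\theta,0)\ge0$. Together with independence and (17), this bounds the left side of (11) from below by

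$$\begin{aligned}
\sum_{a,s,i}(E\pi_{i,s,a})\,\gamma(\theta_i,g_{s,a})
&\ge c_*\sum_a\sum_s\sum_i\prod_{j<i}\bar w_{s+1,a}(\theta_j)\,\{\bar w_{s,a}(\theta_i)-\bar w_{s+1,a}(\theta_i)\}\prod_{j>i}\bar w_{s,a}(\theta_j)\\
&=c_*\sum_a\sum_s\Big\{\prod_j\bar w_{s,a}(\theta_j)-\prod_j\bar w_{s+1,a}(\theta_j)\Big\}\\
&=c_*\sum_a\prod_j\bar w_{0,a}(\theta_j).
\end{aligned}$$

The last step uses $h_s\to0$. The term $a=\lfloor\min_j\theta_j\rfloor$ and (12) now give (11).

## 4. Proof of Theorem 1 (Part I)

The proof of sufficiency has two steps. Here we use (7) to construct uniformly optimal estimators whose risk can exceed that of $\delta$ only by a very small amount. Section 5 removes this excess by means of Theorem 3.

The symbol $\delta$ will also denote the vector $(\delta(X_j))$, and $\|\cdot\|$ is the Euclidean norm. Let $\Delta_k(\boldsymbol\theta)$ be the smallest range of $k$ of the coordinates of $\boldsymbol\theta$. For the Efron–Stein, Hoeffding, bounded differences and entropy inequalities used below, see Boucheron, Lugosi and Massart (2013).

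**Theorem 4.** *Suppose* (4) *and* (7) *hold. Let $\ell_n=o(n)$, and let $k$ and $A$ be positive integers. Then there are uniformly optimal estimators $\check\theta$ such that, for all $n\ge k$ and $\boldsymbol\theta\in\Theta^n$,*

$$R_n(\boldsymbol\theta,\check\theta)\le r(G_n,\delta)+\{n+\Delta_k(\boldsymbol\theta)\}^{-A}. \tag{18}$$

Our estimators use auxiliary independent $N(0,1)$ variables $W_1,\ldots,W_n$. These can be removed at the end by taking conditional expectations given the data, which does not increase any risk.

**Lemma 3.** *Given $\eta>0$ and an integer $J\ge1$, there are $\kappa>0$ and $K<\infty$ such that, for every sufficiently large $m$, some $g=g(X_1,\ldots,X_m)\in[-K,K]^m$ has the following properties.*

(a) *$R_m(\boldsymbol\theta,\delta+g)\le r(G_m,\delta)+\eta$ for all $\boldsymbol\theta$.*

(b) *$R_m(\boldsymbol\theta,\delta+g)\le r(G_m)+\eta$ if $N(\boldsymbol\theta)\le\kappa m$.*

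(c) *$g=0$ unless some cell contains at least $J$ of the $\delta(X_j)$.*

**Proof.** By (7) and (9) there are $\kappa_1>0$, $K$ and, for all large $m$, corrections $g^0\in[-K,K]^m$ such that

$$R_m(\boldsymbol\theta,\delta+g^0)\le r(G_m)+\eta/2\qquad\text{when }N(\boldsymbol\theta)\le\kappa_1m.$$

Put $\nu_0=N(\boldsymbol\theta)/m$, $\widehat\nu=N(\delta)/m$ and $\nu=E\widehat\nu$. If $T$ is a positive integer and $|Z_j|\le T$, the cells of $\theta_j$ and $\delta(X_j)$ are at most $T$ places apart. By the Chebyshev inequality,

$$\nu\le3T\nu_0+V/T^2,\qquad\nu_0\le3T\nu+V/T^2.$$

Hence we can choose $0<\kappa_2\le1/(2J)$ so that $\nu\le2\kappa_2$ implies $\nu_0\le\kappa_1$. We can then choose $0<\kappa\le\kappa_1$ so that $\nu_0\le\kappa$ implies $\nu\le\kappa_2$.

Let $\psi$ equal $1$ on $[0,\kappa_2]$, equal $0$ on $[2\kappa_2,\infty)$, and be linear in between. Put $g=\psi(\widehat\nu)g^0$. If $g\ne0$, then $N(\delta)<m/J$, which gives (c).

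The Efron–Stein inequality gives ${\rm Var}(\widehat\nu)\le1/m$. So replacing $\psi(\widehat\nu)$ by $\psi(\nu)$ changes the square root of the risk by at most $K/(\kappa_2\sqrt m)$. For large $m$, it changes the risk by at most $\eta/2$. By convexity and the choice of $\kappa_2$ and $\kappa$, the rule $\delta+\psi(\nu)g^0$ satisfies (a) and (b) with $\eta/2$ in place of $\eta$. This proves the lemma.

We next apply Lemma 3 to groups of $m$ neighboring observations. The groups are selected after adding noise of size $m^{2/3}$. This is much smaller than $m$, so a group taken from a crowded region occupies few cells. It is much larger than $m^{1/2}$, which makes the selection bias negligible. We bound that bias by an information inequality, as in Russo and Zou (2016), and we average over shifts of the grouping, as in Coifman and Donoho (1995).

**Lemma 4.** *Given $\eta>0$ and $J$, there are $K$, $m$ and, for every $n$, a function $g\in[-K,K]^n$ of the pairs $(X_j,W_j)$ with the following properties. It satisfies* (c) *of Lemma* 3. *A change in one pair changes at most $4m$ of its coordinates. For all $\boldsymbol\theta$ and $\ell\ge0$,*

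$$R_n(\boldsymbol\theta,\delta+g)\le r_\ell(G_n)+4\eta+2Vm(\ell+1)/n. \tag{19}$$

**Proof.** Take $\kappa$ and $K$ from Lemma 3, and let $m$ be large. Order the indices by

$$Y_j=\delta(X_j)+m^{2/3}W_j,$$

breaking ties by index. A *window* is a set of $m$ indices that are consecutive in this order. For any set $I$ of $m$ indices, let $g^I$ be the correction of Lemma 3 computed from $(X_j)_{j\in I}$, listed by increasing index, and extended by zero outside $I$. Put $g=m^{-1}\sum_Ig^I$, where the sum is over all windows. Then $|g_j|\le K$ and (c) holds.

If $j$ is at least $m$ places away from $i$, deleting $i$ does not alter the windows that contain $j$. So a change in $(X_i,W_i)$ affects only indices fewer than $m$ places from the old or the new position of $i$. There are at most $4m$ of these.

Divide the windows into $m$ classes according to their first rank modulo $m$. Each class $\mathcal I$ consists of disjoint windows that cover all but at most $2m$ indices. By convexity it suffices to prove (19) for $g'=\sum_{I\in\mathcal I}g^I$. Fix a rule $t$ with $r(G_n,t)<\infty$ that equals $\delta$ unless $\delta\in U$, where $U$ is a union of at most $\ell$ cells.

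Let $T_0=2KV/\eta$ and $Z_j'=Z_jI\{|Z_j|\le T_0\}$, so that $2KE|Z_j-Z_j'|\le\eta$. For a fixed set $I$ put

$$\Lambda(I)=\sum_{j\in I}\{2Z_j'g_j^I+(g_j^I)^2\},\qquad\bar\Lambda(I)=E\Lambda(I).$$

Then $|\Lambda(I)|\le mH$, where $H=2KT_0+K^2$ does not depend on $m$. With $F=\sum_{I\in\mathcal I}\{\Lambda(I)-\bar\Lambda(I)\}$,

$$n\{R_n(\boldsymbol\theta,\delta+g')-r(G_n,\delta)\}\le\eta n+EF+E\sum_{I\in\mathcal I}\bar\Lambda(I). \tag{20}$$

To bound $EF$, let $P$ be the joint law of all the $X_j$ and $Y_j$. Let $P^0$ give the $X_j$ the same law, but make the $Y_j$ independent $N(\theta_j,m^{4/3})$ variables, independent of the $X_j$. The Kullback–Leibler divergence of $P$ from $P^0$ is

$$\sum_jEZ_j^2/(2m^{4/3})\le nV/(2m^{4/3}).$$

Under $P^0$, given the $Y_j$, the variable $F$ is a sum of at most $n/m$ independent centered terms, each with range at most $2mH$. Hoeffding's lemma gives $\log E^0e^{sF}\le s^2nmH^2/2$. By the entropy inequality,

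$$EF\le\inf_{s>0}\Big\{\frac{nV}{2sm^{4/3}}+\frac{snmH^2}2\Big\}=nH\sqrt V\,m^{-1/6}. \tag{21}$$

For the last term of (20), call $I$ *good* if $(\theta_j)_{j\in I}$ occupies at most $\kappa m$ cells. Put $d_j=R(\theta_j,t)-R(\theta_j,\delta)$. By Lemma 3, $\bar\Lambda(I)\le2\eta m$ for all $I$, and $\bar\Lambda(I)\le2\eta m+\sum_{j\in I}d_j$ for good $I$.

Let $T=m^{3/4}$. We always have $d_j\ge-V$, and $d_j\ge-\tau(T)$ if $\theta_j$ is farther than $T$ from $U$. Therefore

$$\sum_{I\in\mathcal I}\bar\Lambda(I)\le\sum_{j=1}^nd_j+2\eta n+n\tau(T)+Vn_*, \tag{22}$$

where $n_*$ counts the indices $j$ that lie in no good window of $\mathcal I$ and have $\theta_j$ within $T$ of $U$.

Call $j$ *displaced* if $|Y_j-\theta_j|>T$. The number $n_d$ of displaced indices satisfies $En_d\le n(V+m^{4/3})/m^{3/2}$. If $j$ is counted in $n_*$ and is not displaced, then $Y_j$ lies in one of at most $\ell$ fixed intervals of length $4T+1$. For each interval, at most two windows of $\mathcal I$ have some but not all of their $Y_j$ in it.

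Consider a window with all its $Y_j$ in one such interval. The parameters of its members that are not displaced occupy at most $6T+3$ cells, and $6T+3\le\kappa m/2$ for large $m$. So the window is good unless it has more than $\kappa m/2$ displaced members. It follows that

$$n_*\le n_d+2m+2\ell m+2n_d/\kappa.$$

Finally, fix $m$ so large that

$$H\sqrt V\,m^{-1/6}+\tau(m^{3/4})+V(1+2/\kappa)(V+m^{4/3})m^{-3/2}\le\eta.$$

Then (20)–(22) give (19) with $r(G_n,t)$ in place of $r_\ell(G_n)$. Taking the infimum over $t$ and $U$ completes the proof.

**Proof of Theorem 4.** Fix $0<\eta\le1/2$. Let $g$ be given by Lemma 4, with $\eta^2/4$ in place of $\eta$ and with $J=k+2A+1$. Define

$$h=(1-\eta)g,\qquad\lambda=\exp\{-n^{-2/3}(8\eta n-\|g\|^2)_+\},\qquad\check\theta=\delta+\lambda h.$$

Below, $n$ exceeds a threshold that depends on $\eta$ but not on $\boldsymbol\theta$.

By (19) with $\ell=0$, $R_n(\boldsymbol\theta,\delta+g)\le r(G_n,\delta)+2\eta^2$. In particular $E\|g\|^2\le4(V+1)n$. Either $\lambda=1$ or $\|g\|^2<8\eta n$, so

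$$E\|\check\theta-\delta-g\|^2\le8\eta n+4(V+1)\eta^2n. \tag{23}$$

Together with (19), this gives

$$R_n(\boldsymbol\theta,\check\theta)\le r_{\ell_n}(G_n)+C\sqrt\eta, \tag{24}$$

where $C$ depends only on $V$.

To prove (18), let $\Lambda=\sum_j(2Z_jh_j+h_j^2)$. By convexity,

$$R_n(\boldsymbol\theta,\check\theta)-r(G_n,\delta)\le E(\lambda\Lambda)/n.$$

Also $E\Lambda^2=O(n^2)$. Let $\Lambda'$ be $\Lambda$ with each $Z_j$ replaced by $Z_jI\{|Z_j|\le T_1\}$, where $T_1=40KV/\eta^2$. Then $E|\Lambda-\Lambda'|\le\eta^2n/20$.

A change in one pair $(X_j,W_j)$ changes $\|g\|^2$ and $\Lambda'$ by $O(1)$. Let $\mathcal E$ be the event that both are within $n^{2/3}$ of their means. By the bounded differences inequality, $P(\mathcal E^c)\le4\exp(-cn^{1/3})$, with $c>0$ depending on $\eta$. On $\mathcal E$ we have $\bar\lambda/e\le\lambda\le e\bar\lambda$, where

$$\bar\lambda=\exp\{-n^{-2/3}(8\eta n-E\|g\|^2)_+\}.$$

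There are two cases. If $E\|g\|^2\le4\eta n$, then $\bar\lambda\le\exp(-4\eta n^{1/3})$. If $E\|g\|^2>4\eta n$, then

$$E\Lambda=(1-\eta)\Big\{E\sum_j(2Z_jg_j+g_j^2)-\eta E\|g\|^2\Big\}\le-\eta^2n.$$

In this second case $\Lambda'\le-\eta^2n/2$ on $\mathcal E$, and

$$E\lambda\Lambda I_{\mathcal E}\le\bar\lambda\eta^2n\Big\{-\frac{P(\mathcal E)}{2e}+\frac e{20}\Big\}\le0.$$

In both cases the Schwarz inequality gives $E(\lambda\Lambda)/n\le C_\eta\exp(-c'n^{1/3})$. This proves (18) when $\Delta=\Delta_k(\boldsymbol\theta)<n$.

Now let $\Delta\ge n>3$. If one cell contains $J$ of the $\delta(X_j)$, at most $k-1$ of these can have $|Z_j|\le\Delta/3$, since $1+2\Delta/3<\Delta$. By independence and the Chebyshev inequality,

$$P\{\text{some cell contains at least }J\text{ of the }\delta(X_j)\}\le(9nV/\Delta^2)^{J-k+1}\le(9V/\Delta)^{J-k+1}. \tag{25}$$

Outside this event $\Lambda=0$. Hence $E(\lambda\Lambda)/n\le C_\eta\Delta^{-A-1}$, and (18) holds again.

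Finally, let $\eta=\eta_n\downarrow0$ slowly enough that $n$ exceeds all the thresholds above, and use $\check\theta=\delta$ for the finitely many remaining $n$. Then (18) holds for all $n\ge k$, and (24) gives (6).

**Remark.** We may let $\eta_n$ decrease so slowly that also $K,m\le\log n$. By (19) and (23), $\delta+g$ is then uniformly optimal, and $E\|\check\theta-\delta-g\|^2=o(n)$ uniformly in $\boldsymbol\theta$.

## 5. Proof of Theorem 1 (Part II) and of Theorem 2

**Proof of Theorem 1.** Theorem 4 shows that (7) is sufficient in (i).

Suppose (7) fails. Then there are $\eta>0$ and $n_1<n_2<\cdots$ such that every estimator at sample size $n_i$ has risk above $r(G_{n_i})+\eta$ at some $\boldsymbol\theta$ with $N(\boldsymbol\theta)\le n_i/i$. Choose an integer $T$ with $\tau(T)<\eta/2$. Put $\ell_{n_i}=(2T+1)\lceil n_i/i\rceil$, and $\ell_n=1$ for other $n$. Then $\ell_n=o(n)$, and (10) shows that (6) is impossible. This proves (i).

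Next suppose that safe estimators satisfy (6) with some $\ell_n\to\infty$. Let $d=\min(1,\sqrt{b_0})$. If all the $\theta_j$ lie in $[a,a+d]$, then $N(\boldsymbol\theta)\le2$ and $r(G_n)\le d^2/4\le b_0/4$. By (6) and (10), there is one $n$ for which $R_n(\boldsymbol\theta,\widehat\theta)\le b_0/2$ at all such $\boldsymbol\theta$, whatever $a$ may be. Using (5) at all other $\boldsymbol\theta$, we find for every prior $G$ that

$$r(G)\le\int R_n(\boldsymbol\theta,\widehat\theta)\,dG^n\le\int b\,dG-\frac{b_0}2\,G([a,a+d])^n.$$

Since $\sup_aG([a,a+d])\ge Q(G)/\lceil1/d\rceil$, (8) holds with $p=n$. Thus both conditions in (ii) are necessary.

Finally, assume (7) and (8), and take $k$ from Theorem 3. For each set of $k$ indices, apply the estimator of Theorem 3 to those coordinates and $\delta$ to the others. Let $\tilde\theta$ be the average of these $\binom nk$ estimators. Each of them is safe, and one of them uses coordinates whose range is $\Delta=\Delta_k(\boldsymbol\theta)$. By convexity,

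$$R_n(\boldsymbol\theta,\tilde\theta)\le\int b\,dG_n-c'n^{-k-1}(1+\Delta)^{-2k},\qquad E\|\tilde\theta-\delta\|^2\le4kV. \tag{26}$$

Let $\check\theta$ be given by Theorem 4 with $A=3k+3$, and set

$$\widehat\theta=(1-1/n)\check\theta+\tilde\theta/n.$$

Its risk is at most $R_n(\boldsymbol\theta,\check\theta)+V/n$, so it is uniformly optimal. Moreover $(n+\Delta)^{-A}\le n^{-k-3}(1+\Delta)^{-2k}$. So (18) and (26) give, for $n\ge\max(k,2/c')$ and all $\boldsymbol\theta$,

$$R_n(\boldsymbol\theta,\widehat\theta)\le\int b\,dG_n-\frac{c'}2\,n^{-k-2}(1+\Delta)^{-2k}. \tag{27}$$

For smaller $n$ use $\delta$. The resulting sequence is safe at every $n$, and the proof is complete.

**Proof of Theorem 2.** Increasing $\ell_n$ only strengthens (6), so assume $\ell_n\to\infty$. Let $g$ and $\widehat\theta$ be as in the Remark and the preceding proof, before the $W_j$ are averaged out. It is enough to treat large $n$, since $\delta$ may be used otherwise.

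Suppose first that the $\theta_j$ are independent with common distribution $G\in\mathcal G$. Write $t_G$ also for the vector $(t_G(X_j))$. Any estimator $t$ then has risk $r(G)+E\|t-t_G\|^2/n$. By the Remark, (10) and tightness, $E\|\delta+g-t_G\|^2=o(n)$ uniformly on $\mathcal G$.

The variables $e_j=t_G(X_j)-\delta(X_j)=-E(Z_j|X_j)$ have bounded moments of every order. Hence

$$\Psi=\sum_j\big(g_j-[e_j]_{n^{1/10}}\big)^2$$

has mean $o(n)$ uniformly on $\mathcal G$. It changes by $O(n^{1/5}\log n)$ when one pair $(X_j,W_j)$ changes. Put $\xi_n=\sup_{G\in\mathcal G}E\Psi/n+n^{-1/5}$, so that $\xi_n\to0$. Apply the bounded differences inequality to $\Psi$ and the Markov inequality to $\max_j|e_j|$. For every $s>0$ this gives

$$\sup_{G\in\mathcal G}P\{\|\delta+g-t_G\|^2>n\xi_n\}=O(n^{-s}). \tag{28}$$

We next define the event on which $t_n$ will be used. Let $\widehat p(L)$ be the proportion of indices with $|\delta(X_j)|>L$. For fixed $\boldsymbol\theta$, the Chebyshev inequality gives

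$$G_n\{|\theta|>L+\sqrt{2V}\}\le2E_{\boldsymbol\theta}\,\widehat p(L). \tag{29}$$

Let $\alpha_1=1/16$. By tightness, choose $L_1$ so that $E\widehat p(L_1)\le\alpha_1$ under every $G\in\mathcal G$. By (29) and (8), there is $d_0>0$ such that $E_{\boldsymbol\theta}\widehat p(L_1)\le4\alpha_1$ implies $D(G_n)\ge2d_0$. Let $\alpha_2=d_0/(8V)$, and choose $L_2$ so that $E\widehat p(L_2)\le\alpha_2$ under every $G\in\mathcal G$. Define

$$\Gamma=\{\widehat p(L_1)\le2\alpha_1,\ \widehat p(L_2)\le2\alpha_2\}.$$

On $\Gamma$, let $\widehat\theta^*$ be the projection of $t_n$ on the ball with center $\delta+g$ and radius $\sqrt{n\xi_n}$. Off $\Gamma$, let $\widehat\theta^*=\widehat\theta$. By the Remark and (26), $E\|\widehat\theta^*-\delta-g\|^2=o(n)$ uniformly in $\boldsymbol\theta$. Thus $\widehat\theta^*$ is uniformly optimal.

To prove safety, fix $\boldsymbol\theta$. If $E_{\boldsymbol\theta}\widehat p(L_i)\le4\alpha_i$ for both $i$, then (6), (10) and (29) give, uniformly over such $\boldsymbol\theta$,

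$$R_n(\boldsymbol\theta,\widehat\theta^*)\le r(G_n)+8V\alpha_2+o(1)\le\int b\,dG_n-d_0+o(1).$$

Otherwise Hoeffding's inequality gives $P(\Gamma)\le e^{-cn}$. In addition, for any fixed $J\ge k$ and large $n$, the event $\Gamma$ forces some cell to contain at least $J$ of the $\delta(X_j)$. So (25) bounds $P(\Gamma)$ when $\Delta\ge n$. These two bounds give $P(\Gamma)\le C_s(n+\Delta)^{-s}$ for every $s>0$. Since the $Z_j$ have bounded fourth moments and $K\le\log n$,

$$R_n(\boldsymbol\theta,\widehat\theta^*)-R_n(\boldsymbol\theta,\widehat\theta)\le n^{-1}E\|\widehat\theta^*-\boldsymbol\theta\|^2I_\Gamma\le C(\log n)^2P(\Gamma)^{1/2}.$$

For large $n$ this is smaller than the margin in (27). Hence $\widehat\theta^*$ is safe.

Return to independent $\theta_j$ with distribution $G\in\mathcal G$. Suppose $\Gamma$ occurs and $t_G$ lies in the ball. Projection on a convex set is a contraction, so $\|\widehat\theta^*-t_G\|\le\|t_n-t_G\|$. By (28) and Hoeffding's inequality, the complementary event has probability $O(n^{-s})$ for every $s$, uniformly on $\mathcal G$. On that event we use

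$$\|\widehat\theta^*-t_G\|\le\|t_G-\delta\|+(K+\sqrt{\xi_n})\sqrt n+\|\tilde\theta-\delta\|/n.$$

By the Schwarz inequality and (26), its contribution to $E\|\widehat\theta^*-t_G\|^2/n$ is $O(n^{-2})$. This proves the theorem.

## References

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press, Oxford.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37**, 1087-1136.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855-903.

Brown, L. D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.* **37**, 1685-1704.

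Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*, 125-150. Springer-Verlag, New York.

Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147-1179.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**, 2724-2766.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188-205.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Ann. Statist.* **10**, 1017-1020.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396-407.

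Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361-379.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647-1684.

Johnstone, I. and Lalley, S. (1984). On independent statistical decision problems and products of diffusions. *Z. Wahrsch. Verw. Gebiete* **68**, 29-47.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* **11**, 393-402.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80**, 931-954.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

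Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. 19th Internat. Conf. Artificial Intelligence and Statistics*, 1232-1240.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738-762.

Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. *Ann. Statist.* **12**, 322-335.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré Sect. A* **38**, 295-308.

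Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197-206.

Varopoulos, N. Th. (1985). Hardy-Littlewood theory for semigroups. *J. Funct. Anal.* **63**, 240-260.

Wiener, N. (1932). Tauberian theorems. *Ann. of Math.* **33**, 1-100.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7**, 181-193.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
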